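# The Relevance–Coverage Path: Counting the Optimal Keyframe Sets of the FORTE Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Keyframe selectors for long-video question answering often trade relevance against temporal coverage through one weight. The FORTE selector measures coverage by logarithmic gap rewards and finds an exact optimum for any given weight. We ask how many different keyframe sets are needed as the weight varies. For $K\le N/2$ keyframes among $N$ equally spaced frames, we prove that the worst case over relevance scores is $2^{\Theta(\log N+\log^2K)}$. It is therefore polynomial in $N$ exactly when $K=2^{O(\sqrt{\log N})}$. Above this threshold, and as long as $K=N^{o(1)}$, it equals $K^{(1/2+o(1))\log_2K}$. The upper bound improves the $N^{O(\log K)}$ bound from parametric shortest paths by showing that optimal sets of similar coverage form a planar graph. The lower bound uses only the scores and the higher derivatives of the logarithm. The frame grid is essential: with arbitrary real timestamps, the worst case is $\Theta(N^{\lfloor\log_2K\rfloor+1})$ for every fixed $K$.

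## 1 Introduction

A multimodal language model can read only a few frames of a long video. These frames should be relevant to the question and spread over time. FORTE (Huang et al., 2026a) expresses both goals in one objective: the total relevance of the selected frames, plus a weight $\beta$ times a sum of logarithmic rewards for the gaps between them. It maximizes this objective exactly in $O(KN)$ time.

The weight remains to be chosen. Huang et al. fix it heuristically and test a few other values. A complete analysis would trace the *relevance–coverage path*, the sequence of optimal sets obtained as $\beta$ increases. The cost of doing so depends on the length of this path, which to our knowledge has not been studied.

General theory does not settle the question. Gusfield's bound for parametric shortest paths gives $N^{O(\log K)}$. The known lower bounds, however, choose the edge weights of a graph freely. On equally spaced frames every gap reward is prescribed, and only the $N$ scores are free. We show that this restriction turns the product $\log N\cdot\log K$ in the exponent into the sum $\log N+\log^2K$.

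The paper makes three contributions.

- We bound the path length for every candidate pool drawn from a regular frame grid, including adaptively scored pools. The exponent of the video length does not grow with $K$.
- We construct scores on equally spaced frames that match the dependence on $K$, including the constant $1/2$ in the exponent.
- We determine the exact exponent for arbitrary timestamps at every fixed $K$. At FORTE's default $K=64$, the worst case is $\Theta(N^7)$ for arbitrary timestamps and $O(N^{3+\varepsilon})$ for equally spaced ones.

## 2 Related Work

### 2.1 Keyframe Selection with Temporal Coverage

Tang et al. (2025) balance relevance against coverage, and Huang et al. (2026b) let the balance depend on the question. Zhao and Liu (2026), like FORTE, optimize a reward on consecutive gaps by dynamic programming. With a concave gap reward, this is a fixed-link path problem in a Monge graph (Aggarwal et al., 1994), which Chi and Lian (2026) solve in $O(N\log N)$ time. These algorithms keep the trade-off fixed. The uncrossing operation used below is standard in that literature (see Chi and Lian, 2026, Lemma 4.3).

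### 2.2 Parametric Shortest Paths

**Upper bounds.** Gusfield (1980) bounds the number of parametric shortest paths by splitting a path at its middle vertex. Gajjar and Radhakrishnan (2019) give an exposition. In our setting the argument yields $(2N)^{\lfloor\log_2K\rfloor+1}$, the best earlier bound we know.

**Lower bounds.** Carstensen (1983) and Mulmuley and Shah (2001) construct $n$-vertex graphs with $n^{\Omega(\log n)}$ breakpoints. Gajjar and Radhakrishnan (2019) make the construction planar. Their recursion reads one more digit of the parameter each time the number of layers triples. They also give combinatorial path sequences for which doubling suffices, without weights that realize them. We take from these works the ideas of reading digits and of replacing a long edge by planar steps.

Our problem allows no freedom in the edge rewards. The upper bound exploits this by combining Gusfield's splitting with separators. The lower bound has to build the weights it needs from logarithmic gap rewards.

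## 3 Method

### 3.1 Problem Formulation and Overview

An instance has $N$ distinct timestamps in $[0,T]$, a score $r_t\in[0,1]$ for each timestamp $t$, and a budget $K$. For a selected set $S=\{s_1<\dots<s_K\}$, put $s_0=0$ and $s_{K+1}=T$. FORTE sets $\tau=T/(K+1)$ and $f(g)=\log(1+g/\tau)$, and maximizes

$$
F_\beta(S)=R(S)+\beta C(S),\qquad R(S)=\sum_{t\in S}r_t,\qquad C(S)=\sum_{i=0}^{K}f(s_{i+1}-s_i).
$$

Since $f(g)\le g/\tau$, we have $0\le C(S)\le K+1$.

The optimal value is a convex piecewise-linear function of $\beta>0$. The **path length** is its number of linear pieces. Equivalently, it is the size of the smallest list of sets that contains an optimizer for every $\beta>0$.

Let $P_{\rm eq}(N,K)$ be the largest path length over all scores when the timestamps are $1,\dots,N$ and $T=N+1$. Let $P_{\rm any}(N,K)$ be the largest when the timestamps and $T$ are also free. We write $\lg=\log_2$. The proofs of the lemmas and theorems are in the appendices.

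### 3.2 Upper Bounds on a Frame Grid

**From concavity to planarity.** Two sets *cross* if, for some $i$, the $i$th gap of one lies strictly inside the $i$th gap of the other. Uncrossing them preserves their total relevance and raises their total coverage. With integer timestamps, the increase is at least $1/(4T^2)$. Optimal sets whose coverage values are closer than this therefore cannot cross, even if they are optimal for different weights.

Such sets form a graph of the following kind. A *layered graph of depth $\ell$* has linearly ordered layers $0,\dots,\ell$, with edges only from each layer to the next. Its first and last layers consist of the source and the sink. It is *noncrossing* if no two edges $(u,v)$ and $(u',v')$ between the same layers have $u<u'$ and $v>v'$.

**Lemma 1 (Noncrossing graphs).** *Fix $\varepsilon\in(0,1)$. Consider a noncrossing layered graph with $n$ vertices and depth $\ell\ge2$, whose edge weights are affine in one parameter. The number of pieces of its maximum source–sink path weight is at most*

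$$
\text{(a)}\quad n^{1+\varepsilon}\,\ell^{\,O_\varepsilon(\lg\ell)}
\qquad\text{and at most}\qquad
\text{(b)}\quad n^{O_\varepsilon(1)}\,\ell^{\,(1/2+\varepsilon)\lg\ell}.
$$

Grouping the optimal sets by coverage gives the following bound. Time is measured in frames, so the pool may be any subset of a video with constant frame rate.

**Theorem 1 (Path length on a frame grid).** *For every $\varepsilon\in(0,1)$ there is a constant $c$ with the following property. If $T\ge2$ and all timestamps are integers, then the path length is at most*

$$
\min\Big\{\,T^2N^{1+\varepsilon}(2K)^{c\lg(2K)},\;\; T^{c}K^{(1/2+\varepsilon)\lg K}\Big\}.
$$

### 3.3 Lower Bounds from Relevance Scores

**Reading the digits of the weight.** Our lower bounds start from a quadratic function on a chain. Its minimizer encodes $m$ digits of a parameter using only $2^{m-1}$ variables.

**Lemma 2 (Digit-reading chain).** *Let $m,n\ge1$ be integers, $L=2^{m-1}$ and $w=mn$. For $x\in\{0,\dots,w\}^L$, put $x_0=0$ and $y_i=x_{i+1}-x_i$. There are integers $W_i>0$, $b_i$ and $c_i$, of magnitude $(2mn)^{O(m)}$, such that*

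$$
E(x;\theta)=\sum_{i=0}^{L-1}\Big[\tfrac12W_iy_i^2-\theta b_iy_i+\tfrac12c_i\big(x_{i+1}^2-x_i^2\big)\Big]
$$

*has the following property. For each $a\in\{0,\dots,n-1\}^m$ there are $\theta_a\in[0,1]$ and $x^a\in\{0,\dots,w\}^L$ with*

$$
E(x;\theta_a)\ge E(x^a;\theta_a)+\tfrac14\qquad\text{for all }x\ne x^a.
$$

*The increments of $x^a$ satisfy $|y_i^a|=a_{\lambda_i}$. Here $\lambda_0=m$, and for $i\ge1$, $2^{\lambda_i-1}$ is the largest power of two dividing $i$. In particular, the vectors $x^a$ are distinct.*

**Building weights from logarithms.** Scores can force a frame into the selection or forbid it. We use this to leave a system of narrow tracks along the video. Two tracks can have gaps whose first $d-1$ power sums agree, so that their coverage differs by a $d$th finite difference of the logarithm. These differences are small enough to keep the optimizer on the tracks, and varied enough to encode the coefficients of Lemma 2.

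**Theorem 2 (Long paths on equally spaced frames).** *For $K\le N/2$, we have $P_{\rm eq}(N,K)\ge\lfloor N/4\rfloor$. Moreover, for every $\varepsilon\in(0,1)$ there is a constant $c\ge2$ such that*

$$
P_{\rm eq}(N,K)\ge K_0^{(1/2-\varepsilon)\lg K_0}
$$

*for every real $K_0$ with $c\le K_0\le K\le N/2$ and $N\ge K_0^{\,c}$.*

**Leaving the grid.** With real timestamps, the gain from uncrossing can be arbitrarily small. Each variable of Lemma 2 can then be represented by a single keyframe, and Gusfield's exponent is attained exactly.

**Theorem 3 (Exact exponent for arbitrary timestamps).** *Let $1\le K\le N$ and $m=\lfloor\lg K\rfloor+1$. Then*

$$
\Big\lfloor\frac{N-K}{mK}\Big\rfloor^{m}\le P_{\rm any}(N,K)\le(2N)^m.
$$

## 4 Analysis

### 4.1 Main Results

**Corollary 1 (Worst-case path length).** *Uniformly for $N\ge8$ and $1\le K\le N/2$,*

$$
\lg P_{\rm eq}(N,K)=\Theta(\lg N+\lg^2K).
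$$

*If $\lg N=o(\lg^2K)$ and $\lg K=o(\lg N)$, then $P_{\rm eq}(N,K)=K^{(1/2+o(1))\lg K}$.*

*Proof.* Theorem 1 gives both upper bounds. For the first lower bound, combine $\lfloor N/4\rfloor$ with Theorem 2 at $\varepsilon=1/4$ and $K_0=K^{1/c}$. When $K<c^c$, the bound $\lfloor N/4\rfloor$ suffices. For the second, take $K_0=K$ and let $\varepsilon$ be arbitrarily small. ∎

### 4.2 Effect of the Grid and the Reward

**The reward.** Suppose $f$ is replaced by a polynomial of degree $d$. On integer timestamps, coverage is then determined by the power sums of the gaps of orders $2,\dots,d$. The $j$th sum is an integer in $[1,T^j]$. Different pieces have different coverage, so the path length is at most $T^{2+3+\dots+d}$ for every $K$.

For example, the reward $2Tg-g^2$ is increasing and strictly concave on $[0,T]$ and vanishes at zero, as FORTE's reward does. Its path has at most $T^2$ pieces. Concavity alone therefore does not produce the growth in Theorem 2.

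**The grid.** Table 1 compares the three settings.

*Table 1: Worst-case path length $P$, for large $N$ and $K\le\sqrt N$.*

| Timestamps | Gap reward | $\lg P$ | $P$ for fixed $K$ |
|---|---|---|---|
| Equally spaced | Quadratic | $O(\lg N)$ | $O(N^2)$ |
| Equally spaced | Logarithmic | $\Theta(\lg N+\lg^2K)$ | $\Omega(N)$ and $O(N^{3+\varepsilon})$ |
| Arbitrary | Logarithmic | $\Theta(\lg N\cdot\lg 2K)$ | $\Theta(N^{\lfloor\lg K\rfloor+1})$ |

**Score precision.** These are worst-case statements about exact optimization. If all scores are multiples of $2^{-b}$, the path has at most $K2^b+1$ pieces, because different pieces have different relevance. Very long paths thus need high-precision scores.

### 4.3 Computational Cost

The method of Eisner and Severance (1976) recovers a convex function with $P$ pieces on a closed interval from $O(P)$ evaluations of a supporting line. Each run of FORTE's optimizer supplies one such line. The path over any closed interval of positive weights can therefore be traced with $O(PKN)$ real-arithmetic operations. By Theorem 1, this is polynomial in the video length when $K=2^{O(\sqrt{\lg T})}$. By Corollary 1, for budgets beyond this range and at most $N/2$, the output itself can have superpolynomial size.

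## 5 Conclusion

On equally spaced frames, FORTE's relevance–coverage path has worst-case length $2^{\Theta(\log N+\log^2K)}$. The frame grid keeps the exponent of $N$ bounded, while the logarithmic reward permits quasi-polynomial growth in $K$. For fixed $K$, we determined the exponent of $N$ exactly for arbitrary timestamps. On equally spaced frames we have only placed it between $1$ and $3$.

---

Appendix A proves Lemma 1 and Theorem 1. Appendix B proves Lemma 2 and Theorems 2 and 3.

## A Noncrossing Structure and Upper Bounds

We use one counting rule throughout. A sum or a maximum of convex piecewise-linear functions has at most as many pieces as its terms have in total. A maximum over no paths is $-\infty$ and has no pieces.

### A.1 Parametric Paths in Noncrossing Graphs

*Proof of Lemma 1.* Delete all vertices that lie on no source–sink path.

**Separators.** We claim that for every nonempty vertex set $Z$ and integer $s\ge2$, there is a partition $Z=H\cup Z_1\cup\dots\cup Z_s$, with parts possibly empty, such that:

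1. $H$ has at most $s$ vertices in each layer.
2. $|Z_i|\le|Z|/s$, and no edge joins two different sets $Z_i$.
3. Each $Z_i$ has at most two neighbors in $H$ in each layer.

Since the graph is noncrossing, the edges between two given layers are totally ordered coordinatewise. Hence the layerwise minimum $\pi\wedge\pi'$ and maximum $\pi\vee\pi'$ of two source–sink paths are again such paths.

Take a maximal chain $\pi_1<\dots<\pi_h$ of these paths. It starts at the lowest path and ends at the highest. Every edge $e$ lies on some $\pi_j$. Otherwise $e$ lies strictly between the corresponding edges of some $\pi_j$ and $\pi_{j+1}$. For a path $\pi$ through $e$, the path $(\pi\vee\pi_j)\wedge\pi_{j+1}$ would then use $e$ and enlarge the chain.

Thus $I(v)=\{j:v\in\pi_j\}$ is a nonempty interval for each vertex $v$, and adjacent vertices have intersecting intervals. Sort $Z$ by the left endpoints of these intervals. Let $j_i$ be the left endpoint of rank $\lceil i|Z|/s\rceil$ for $1\le i\le s$, and let $j_0=0$.

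Let $H$ contain the vertices of $Z$ on $\pi_{j_1},\dots,\pi_{j_s}$. Let $Z_i$ contain the vertices of $Z$ with $I(v)\subseteq(j_{i-1},j_i)$. These sets partition $Z$ and satisfy properties 1 and 2. A neighbor of $Z_i$ in $H$ lies on $\pi_{j_{i-1}}$ or $\pi_{j_i}$, which gives property 3.

**Subproblems.** Let $\Phi^Z_{uv}$ be the maximum weight of a $u$–$v$ path whose interior vertices lie in $Z$, with $\Phi^Z_{uu}=0$. Let $A(z,k)$ be the largest number of pieces of $\Phi_{uv}^Z$ when $|Z|\le z$ and $v$ is at most $k$ layers after $u$. Then $A(z,k)=1$ if $z<1$ or $k<2$. We must bound $A(n,\ell)$. Below, $u$ and $v$ are at least two layers apart, and $Z$ is partitioned as above.

**Bound (a).** Let $k\ge2$ be a power of two. Fix an interior layer at distance at most $k/2$ from both $u$ and $v$, and classify the paths by their vertex in this layer.

If that vertex is in $H$, split the path there. There are at most $s$ choices.

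Otherwise the vertex is in some $Z_i$. Take the maximal run of interior vertices in $Z_i$ that contains it, and let $u'$ and $v'$ precede and follow this run. Each of $u',v'$ is an endpoint of the path or a neighbor of $Z_i$ in $H$. By property 3, there are at most $sk^2$ triples $(i,u',v')$. Each contributes a term $\Phi^Z_{uu'}+\Phi^{Z_i}_{u'v'}+\Phi^Z_{v'v}$ to the maximum. The counting rule gives

$$
A(z,k)\le4sk^2A(z,k/2)+sk^2A(z/s,k).\tag{1}
$$

Let $\bar\ell$ be the least power of two with $\bar\ell\ge\ell$. Put $s=\lceil(2\bar\ell^2)^{1/\varepsilon}\rceil$ and $B=8s\bar\ell^2$. We show that

$$
A(z,k)\le z^{1+\varepsilon}B^{\lg k}
$$

for $z\ge1$ and powers of two $k\le\bar\ell$, by induction on $k$ and then on $\lfloor z\rfloor$. The case $k=1$ is immediate. The first term of (1) is at most half the claimed bound. If $z\ge s$, so is the second, because $k^2s^{-\varepsilon}\le1/2$. If $z<s$, the second term equals $sk^2\le B/2$, which also suffices. Taking $z=n$ and $k=\bar\ell$ proves (a).

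**Bound (b).** Fix an integer $\mu\ge1$ and put $M=2^\mu$. On a $u$–$v$ path, mark the two endpoints and all vertices in $H$. The vertices strictly between two consecutive marks lie in a single $Z_i$.

Divide the layers from $u$ to $v$ into $M$ consecutive groups of diameter at most $k/M$. Keep only the first and last mark in each group. The retained marks cut the path into fewer than $2M$ segments. Each segment either has at most $k/M$ edges or has its interior in a single $Z_i$.

For possible marks $x,y$, let $\Psi_0(x,y)$ be the maximum of the functions $\Phi_{xy}^{Z_i}$, together with $\Phi_{xy}^Z$ if $y$ is at most $k/M$ layers after $x$. Define

$$
\Psi_{j+1}(x,y)=\max_{x'}\big[\Psi_j(x,x')+\Psi_j(x',y)\big],
$$

where $x'$ ranges over the possible marks. There are at most $s(k-1)+2\le sk$ of them. Since $\Psi_0(x,x)=0$, the decomposition shows that $\Phi^Z_{uv}=\Psi_{\mu+1}(u,v)$. The counting rule and $s+1\le2sk$ give

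$$
A(z,k)\le(2sk)^{\mu+2}\max\{A(z,k/M),\,A(z/s,k)\}.\tag{2}
$$

Put $s=\lceil\ell^{1/\mu}\rceil$ and unroll (2) from $(n,\ell)$. At most $1+\mu\lg n/\lg\ell$ steps reduce $z$. Together they contribute $O_\mu(\lg n+\lg\ell)$ to $\lg A(n,\ell)$. The steps that reduce $k$ contribute at most

$$
(\mu+2)\sum_{0\le j\le(\lg\ell)/\mu}\big(\lg(2s)+\lg\ell-j\mu\big)
\le\Big(\tfrac12+O(1/\mu)\Big)\lg^2\ell+O_\mu(\lg\ell).
$$

Since $\ell\le n$, choosing $\mu$ large in terms of $\varepsilon$ proves (b). ∎

### A.2 Optimal Sets with Similar Coverage

*Proof of Theorem 1.* Let $\kappa=1/(4T^2)$. For two $K$-sets $S,S'$, let $S\wedge S'$ and $S\vee S'$ be their coordinatewise minimum and maximum. These are $K$-sets with the same total relevance as $S$ and $S'$.

At an index where $S$ and $S'$ do not cross, the two gaps are unchanged as a pair. At a crossing, gaps $g$ and $g+a+b$ become $g+a$ and $g+b$, for integers $a,b\ge1$. The total coverage at that index increases by

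$$
f(g+a)+f(g+b)-f(g)-f(g+a+b)
=\int_0^a\!\!\int_0^b\frac{dy\,dx}{(\tau+g+x+y)^2}\ge\kappa.
$$

Now suppose $S$ is optimal at $\beta>0$, $S'$ is optimal at $\beta'>0$, and $C(S)\le C(S')<C(S)+\kappa$. Optimality of $S$ gives $R(S)\ge R(S')$. If the sets crossed, we would have

$$
F_{\beta'}(S\wedge S')+F_{\beta'}(S\vee S')
\ge R(S)+R(S')+\beta'\big(C(S)+C(S')+\kappa\big)>2F_{\beta'}(S').
$$

This contradicts the optimality of $S'$.

Choose one set for each piece of the path, and group these sets by $\lfloor C(S)/\kappa\rfloor$. There are $O(KT^2)$ groups. For each group, form the graph with edges $(i,s_i)\to(i+1,s_{i+1})$ for all its sets. Give such an edge the weight $r_{s_{i+1}}+\beta f(s_{i+1}-s_i)$, omitting the score at the sink.

This graph is noncrossing, has depth $K+1$, and has at most $KN+2$ vertices. Each source–sink path is a feasible set, with weight $F_\beta$. Each chosen set in the group is therefore optimal in the graph on an open interval, and their slopes are distinct. Lemma 1 bounds the size of the group. Multiplying by the number of groups gives both claims. For the second, use $K\le N\le T+1$ and $\lg^2(K+1)=\lg^2K+O(1)$. ∎

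## B Lower-Bound Constructions

We use three observations.

1. Scores may be arbitrary reals. An increasing affine map into $[0,1]$ only rescales $\beta$, because every feasible set has $K$ elements.
2. For $\beta$ in a bounded range, sufficiently high or low scores *force* or *forbid* chosen frames, provided some $K$-set respects these choices.
3. If no set is optimal at two of $P$ given weights, the path length is at least $P$.

### B.1 The Digit-Reading Chain

*Proof of Lemma 2.* Put $Q=8n$, $\eta=1/(40w)$ and $\Lambda=Q/\eta$. Call $\lambda_i$ the *level* of $i$. Give the indices of each level alternating signs $\sigma_i$, from left to right, starting with $+1$. Define

$$
W_i=\Lambda^{m-\lambda_i},\qquad b_i=\sigma_iW_iQ^{\lambda_i}\qquad(0\le i<L),
$$

and set $b_L=0$, $c_0=0$ and

$$
c_i=\sigma_iQ^{-\lambda_i}\big(b_{i-2^{\lambda_i-1}}-b_{i+2^{\lambda_i-1}}\big)\qquad(1\le i<L).
$$

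If $1\le l<m$ and $j\in[0,L]$ is a multiple of $2^l$, then $j=L$ or $\lambda_j>l$. Hence $Q^{-l}b_j$ is an integer and

$$
Q^{-l}|b_j|\le\eta\Lambda^{m-l}.\tag{3}
$$

Both indices in the definition of $c_i$ are multiples of $2^{\lambda_i}$, so $c_i$ is an integer with $|c_i|\le2\eta W_i$. All coefficients have magnitude at most $\Lambda^m$.

Given $a$, put $\theta_a=\sum_{l=1}^ma_lQ^{-l}$, and define $x^a$ by its increments $y^a_i=\sigma_ia_{\lambda_i}$. Because the signs alternate, level $l$ contributes either $0$ or $a_l$ to each coordinate. Thus $x^a\in\{0,\dots,w\}^L$. Every level occurs, so $x^a$ determines $a$.

For any other $x$, put $\xi=x-x^a$ and $z_i=\xi_{i+1}-\xi_i$. Expanding $E$ and using $\xi_j=\sum_{i<j}z_i$ gives

$$
E(x;\theta_a)-E(x^a;\theta_a)=\sum_{i=0}^{L-1}\big(\tfrac12W_iz_i^2+g_iz_i\big),\tag{4}
$$

where

$$
g_i=W_iy_i^a-\theta_ab_i+\sum_{l=1}^m\phi_{il}a_l+c_i\Big(x^a_{i+1}+\frac{\xi_i+\xi_{i+1}}2\Big),
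\qquad
\phi_{il}=\sum_{j>i,\ \lambda_j=l}\sigma_jc_j.
$$

We have $\phi_{im}=0$. For $l<m$, the sum $\phi_{il}$ telescopes to $Q^{-l}b_{i'}$, where $i'$ is a multiple of $2^l$. If $l<\lambda_i$, then $i'=i$. If $l\ge\lambda_i$, then (3) gives $|\phi_{il}|\le\eta W_i$.

Since $W_iy_i^a=b_iQ^{-\lambda_i}a_{\lambda_i}$, the first $\lambda_i$ digits cancel:

$$
\Big|W_iy_i^a-\theta_ab_i+\sum_{l<\lambda_i}\phi_{il}a_l\Big|
=|b_i|\sum_{l>\lambda_i}a_lQ^{-l}\le W_i\frac{n-1}{Q-1}\le\frac{W_i}8.
$$

The remaining terms of $g_i$ have total magnitude at most $\eta wW_i+4\eta wW_i=W_i/8$. Hence $|g_i|\le W_i/4$. Each nonzero integer $z_i$ contributes at least $W_i/4\ge1/4$ to (4), and some $z_i$ is nonzero. ∎

### B.2 Equally Spaced Frames

*Proof of Theorem 2.* For the linear bound, force the last $K-1$ frames and forbid all others except $1,\dots,\lfloor N/4\rfloor$. Let $C_x>0$ be the coverage when frame $x$ completes the selection. The allowed frames lie in the left half of the gap they split, so $C_x$ is strictly increasing in $x$. With scores $r_x=-C_x^2/2$, frame $x$ is the unique optimal choice at $\beta=C_x$.

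For the main bound, put $m=\lfloor(1-\varepsilon/2)\lg K_0\rfloor$. Taking $c$ large makes $m$ as large as needed. All asymptotics below are as $m\to\infty$ with $\varepsilon$ fixed, and are uniform in $\tau>0$.

**Replacing the chain by a walk.** Apply Lemma 2 with $n=2^m$. Use only the digit vectors with $a_l<2^l$ for every $l$. There are $2^{m(m+1)/2}$ of them.

Replace the increment $y_i$ by $2h$ steps $\zeta_1,\dots,\zeta_{2h}\in\{\pm\frac12\}$ with sum $y_i$, where $h=2^{\lambda_i}$. This permits every integer $y_i$ with $|y_i|\le h$, including $y_i^a$. In $E$, replace $\frac12y_i^2$ by

$$
\frac{h^2}2+\sum_{j=1}^{2h}\Big(j-h-\frac12\Big)\zeta_j.\tag{5}
$$

For fixed $y_i$, expression (5) is smallest when the $h+y_i$ positive steps come first. Its value is then $\frac12y_i^2$. Finally, append $2w$ steps of no cost that return the walk to $0$.

The result is a walk $X_0=0,X_1,\dots,X_J=0$ with $J=(3m+1)2^m$ steps. Let $Y_j$ be the set of allowed positions at time $j$. We take $Y_j=\{0,\dots,w\}$ at the times representing $x_1,\dots,x_L$, and $Y_j=(j/2+\mathbb Z)\cap[-J,J]$ at the other interior times.

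Each step is a difference of two positions. So, up to a constant, the negative of the modified energy has the form

$$
\sum_{j=1}^{J-1}\big(\alpha_j(X_j)+\theta\rho_j(X_j)\big),
\qquad |\alpha_j|,|\rho_j|\le\Gamma=2^{O(m^2)}.\tag{6}
$$

At $\theta=\theta_a$, the best walk through $x^a$ exceeds every walk not through $x^a$ by at least $1/4$ in (6).

**Parameters.** Let $d=\lceil\varepsilon m/4\rceil\ge2$. Let $q=O(m^2)$ be the least integer with $1.4^q>16J\Gamma$. Define

$$
u_j=\big\lceil100d\cdot1.5^{j/d}\big\rceil\quad(0\le j\le q),\qquad s=(q+1)2^{d-1},\qquad p=s\,d\,u_q,
$$

$$
k=(J-1)(s+1),\qquad D=2kp,\qquad G=k^2D,\qquad T_0=(k+1)G,\qquad U=\tau+G.
$$

Then $k=2^{m+d+O(\lg m)}<K_0$ and $T_0=2^{O(m/\varepsilon)}$. For large $c$, we therefore have $T_0\le N/2$.

**Adjustable coverage.** Write each gap as $G+e$, and call $e$ its *deviation*. The *even block* with step $u$ is a list containing the deviation $(2i-d)u$ exactly $\binom di$ times for each even $i\in[0,d]$. The *odd block* does the same for odd $i$. Since $d\ge2$, each block has $2^{d-1}$ entries and sum zero.

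By the mean value theorem for finite differences, the coverage of the odd block with step $u_j$ exceeds that of the even block by

$$
\omega_j=-\sum_{i=0}^d(-1)^i\binom di\log\big(U+(2i-d)u_j\big)
=\frac{(d-1)!\,(2u_j)^d}{(U+\xi_j)^d},\qquad|\xi_j|\le du_j.
$$

Here $(1+\xi_j/U)^d=1+o(1)$. Also, $u_j^d$ lies between $(100d)^d1.5^j$ and $e^{1/100}$ times that number. Hence $1.4\le\omega_{j+1}/\omega_j\le2$.

Every $z\in[0,\omega_q]$ can now be approximated from below by a subset sum of $\omega_0,\dots,\omega_q$, with error less than $\omega_0$. To see this, process the numbers in decreasing order and subtract each one that fits. The remainder after $\omega_j$ is less than $\omega_j$.

For each $j$, take the odd block if $\omega_j$ was used and the even block otherwise. Call their concatenation the *pattern for $z$*. It has $s$ deviations, sum zero, and partial sums in $[-p,p]$. Its coverage is a constant plus $z$, minus an error in $[0,\omega_0)$.

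**Tracks and scores.** Create $k$ *slots* at the times $G,2G,\dots,kG$. Assign $s+1$ consecutive slots to each walk time $j=1,\dots,J-1$, in order.

For each $X\in Y_j$, create a *track* with one frame in each of these slots. Its frames are displaced from the slot times by $DX$ plus the successive partial sums, beginning and ending with zero, of the pattern for

$$
z=\gamma\big(\alpha_j(X)-\rho_j(X)+2\Gamma\big),\qquad\gamma=\frac{\omega_q}{4\Gamma}.
$$

These frames have distinct integer timestamps, because $D$ is even, $D>2p$, and every displacement has magnitude at most $DJ+p\le G/4$.

Give the first frame of the track the score $\gamma\rho_j(X)$, and its other frames the score zero. Force the $K-k$ frames $T_0,\dots,T_0+K-k-1$, which exist because $T_0+K\le N$. Forbid all remaining frames. The optimizer must now choose $k$ track frames in $(0,T_0)$.

**Optimal selections follow walks.** Call a selection *legal* if it consists of the whole tracks of a walk with steps $\pm\frac12$.

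The $k+1$ deviations in $[0,T_0]$ always sum to zero. Coverage is therefore a constant minus $\frac{D^2}{8U^2}$ times the *loss* $\sum_e\psi(e)$, where

$$
\psi(e)=\frac{8U^2}{D^2}\Big(\frac eU-\log\Big(1+\frac eU\Big)\Big).
$$

The function $\psi$ is nonnegative and increases with distance from zero on either side. For $|e|\le G/2$, it equals $(2e/D)^2(1+O(|e|/G))$.

A legal selection has $J$ *junction* gaps, which join consecutive walk times or touch $0$ or $T_0$. Each has deviation $\pm D/2$ and loss $1+O(k^{-2})$. All other gaps have $|e|\le p$ and total loss $O(1/k)$. The total loss is $J+o(1)$.

An illegal selection is of one of two kinds.

- It uses some slot twice. Then one gap has $e\le-G/2\le-kD$, and the loss is at least $(4-o(1))k^2>J+4$.
- It uses every slot once. Then all $J$ junction deviations are odd multiples of $D/2$. In addition, either some junction has $|e|\ge3D/2$, or the selection changes track within one walk time, where $|e|\ge D-2p$. In both cases the loss is at least $J+4-o(1)$.

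The scores cannot make up this difference. In units of loss, $\omega_q$ is the difference between the losses of two blocks, so it is $O(s/k^2)$. The scores of any $k$ track frames total at most $k\omega_q$ in magnitude, which is $O(1/J)$ units. Hence every optimal selection is legal when $1/2\le\beta\le1$.

**Counting pieces.** A walk from $0$ to $0$ has equally many steps of each sign. The junction gaps therefore contribute the same coverage to every legal selection. At $\beta=1/(1+\theta)$, a legal selection has

$$
\frac{F_\beta}{\beta}=\text{const}+\gamma\sum_{j=1}^{J-1}\big(\alpha_j(X_j)+\theta\rho_j(X_j)\big)-\text{err},
\qquad0\le\text{err}<J\omega_0<\frac\gamma4,
$$

where the constant does not depend on the selection.

By the margin in (6), every optimal selection at $\beta=1/(1+\theta_a)$ passes through $x^a$. The vectors $x^a$ are distinct, so the path length is at least

$$
2^{m(m+1)/2}\ge K_0^{(1/2-\varepsilon)\lg K_0}.\qquad∎
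$$

### B.3 Arbitrary Timestamps

*Proof of Theorem 3.* The upper bound is Gusfield's argument. Fix two endpoints and a number of gaps, at most $2^j$, between them. Maximize over the at most $N$ choices for the middle frame. By induction and the counting rule, the optimal value has at most $(2N)^j$ pieces. Since $K+1\le2^m$, the bound follows.

For the lower bound, let $n=\lfloor(N-K)/(mK)\rfloor$, which we may assume is positive. Apply Lemma 2, noting that $L\le K$. Expanding its energy gives real numbers $p_i,q_i$ with

$$
-E(x;\theta)=\sum_{i=1}^{L-1}W_ix_ix_{i+1}-\sum_{i=1}^Lq_ix_i^2+\theta\sum_{i=1}^Lp_ix_i.
$$

Set $h_1=1$ and $h_{i+1}=4W_i/h_i$ for $1\le i<L$. For $L<i\le K$, set $h_i=1$ and $p_i=q_i=0$. Let $A_1,\dots,A_K$ solve the nonsingular system

$$
2A_i-A_{i-1}-A_{i+1}=4p_i/h_i,\qquad A_0=A_{K+1}=0.
$$

Take $T=K+1$, so that $\tau=1$. For a small $\gamma>0$, create a cluster of frames near each integer $i\in\{1,\dots,K\}$, with timestamps and scores

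$$
t(i,x)=i+\gamma^3A_i+\gamma^4h_ix,\qquad
r(i,x)=\gamma^7p_ix+\gamma^8\Big(\frac{h_i^2}4-q_i\Big)x^2.
$$

Here $x\in\{0,\dots,w\}$ for $i\le L$, and $x=0$ for $i>L$. This uses $K+Lw\le N$ frames. Add forbidden frames to reach $N$.

As $\gamma\to0$, the cluster scores vanish and the timestamps tend to integers. By strict concavity of $f$, the sequence $(1,\dots,K)$ is the unique maximizer of coverage among nondecreasing sequences. So for small $\gamma$ and $1/2\le\beta\le1$, every optimal set takes exactly one frame $x_i$ from each cluster.

For such a set, use $f(1+e)=\log2+e/2-e^2/8+O(|e|^3)$. The deviations $e$ are $O(\gamma^3)$ and sum to zero. Therefore

$$
C=\text{const}-\gamma^7\sum_ip_ix_i+\gamma^8\Big(\sum_{i=1}^{L-1}W_ix_ix_{i+1}-\frac14\sum_ih_i^2x_i^2\Big)+O(\gamma^9).
$$

At $\beta=1-\gamma\theta$ with $\theta\in[0,1]$, adding the scores gives

$$
F_\beta=\text{const}-\gamma^8E(x;\theta)+O(\gamma^9),
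$$

where the constant does not depend on $x$. For sufficiently small $\gamma$, Lemma 2 makes $x^a$ the unique optimum at $\beta=1-\gamma\theta_a$ for every $a$. The path length is therefore at least $n^m$. ∎
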